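# The Sharp Continuity Estimate for Physics Based Surrogate Models involving Convex Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The physics based surrogate model of Galaviz, Christen and Capella requires a gradient bound that is uniform over the parameter set. For moving inclusions in electrical impedance tomography, they use the $L^4$ norm. We determine exactly which $L^p$ bounds hold when the parameter is an arbitrary convex inclusion of conductivity $1+\rho>1$ in a convex body of conductivity one. In the plane, the bound holds if and only if $p<2\pi/\arcsin\frac{\rho}{2+\rho}$. In every dimension $d\ge3$, the threshold is the smaller of this number and the exponent of the worst three-dimensional circular cone. In particular, $4$ is the largest exponent valid at every contrast in the plane, and $3$ is the largest in higher dimensions. The inclusions may be arbitrarily thin and may touch the boundary. We deduce the sharp threshold for the Hölder exponent of the forward map, and the consistency of the surrogate posterior on the set of all convex shapes.

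## 1 Introduction

Sampling the posterior distribution of an inverse problem may take millions of PDE solves, so the forward map is often replaced by a cheaper surrogate. Galaviz, Christen and Capella [1] use a convex combination of precomputed solutions. Both its coefficients and its error bound come from a continuity estimate for the bilinear form,

$$
\sup_{\|v\|_V\le1}|\mathcal A_\theta(u,v)-\mathcal A_{\theta'}(u,v)|\le C\,G(\theta,\theta')\,F(u), \tag{1}
$$

together with the hypothesis $C_F=\sup_\theta F(u_\theta)<\infty$. To locate a disk $D$ of conductivity $1+\rho$, they take $F(u)=\|\nabla u\|_{L^4}$ and $G$ proportional to $|D\triangle D'|^{1/4}$. They also point out that constructing designs for infinite-dimensional parameter sets is difficult.

Hölder's inequality gives (1) for every $p>2$, with $F(u)=\|\nabla u\|_{L^p}$ and $G=|D\triangle D'|^{1/2-1/p}$; see also [2]. A larger $p$ gives a better error bound, provided that $C_F$ stays finite. This raises a question. *If the shape of the inclusion is also unknown, and is only assumed to be convex, is the exponent $4$ legitimate, and what is the best exponent?*

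The known gradient estimates fall into four groups, according to the geometry they allow.

For measurable inclusions, Meyers [3] gives some $p>2$. In the plane, the exact interior threshold is $2\sqrt{1+\rho}/(\sqrt{1+\rho}-1)$ [4–7]. These estimates are uniform in the shape, but for the value $\rho=6$ used in [1] they stop at $p\approx3.22$.

For smooth inclusions the gradient is bounded [8], with a constant that depends on the smoothness. Without an inclusion, convexity of the body suffices for all $p$ [9, 10].

For a fixed Lipschitz inclusion away from the boundary, layer potentials [11, 12] give piecewise $H^{3/2}$ regularity. Hence $\nabla u\in L^4$ in the plane and $\nabla u\in L^3$ in space. The constants depend on the Lipschitz character, which is unbounded among convex sets.

For corners and cones, the singular exponents solve eigenvalue problems [13–16], and $p>3$ is known at various polyhedral vertices [17]. The planar exponents are classical. For one fixed planar convex inclusion away from the boundary, the theory of double layer potentials on curves of bounded rotation [18] also applies. These results treat one geometry at a time.

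In this paper we answer the question for all convex inclusions at once. For every nonzero bounded current, $C_F$ is finite if and only if $p<p_*$, where

$$
p_*=p_2=\frac{2\pi}{\arcsin\frac{\rho}{2+\rho}}\quad(d=2),\qquad p_*=\min\{p_2,p_3\}\quad(d\ge3). \tag{2}
$$

Here $p_3$ is the exponent of the worst circular cone in $\mathbb R^3$, given by a one-dimensional eigenvalue problem. Thus no convex inclusion, in any dimension, is worse than both the worst wedge and the worst three-dimensional circular cone. To our knowledge, the uniform estimate is new already in the plane, and for $d\ge3$ the sharp range is new even if the constant may depend on the inclusion.

The proof has two parts. Localization [19, 20] shows that circular cones are the most singular convex cones. We then pass from cones to convex sets by counting the scales and locations at which a convex set is far from a cone or a cylinder. This idea is borrowed from the quantitative stratification of Cheeger and Naber [21].

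Section 2 fixes the notation. Section 3 proves the uniform estimate (Theorem 8), its sharpness (Theorem 9), and the consequences for the surrogate. Section 4 gives examples, and Section 5 discusses limitations.

## 2 General setting and notations

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded convex domain and let $\rho>0$. The parameter set $\Theta$ consists of all nonempty open convex sets $D\subset\Omega$, with the distance $|D\triangle D'|$. We write $\lambda_D=1+\rho\chi_D$.

Let $V$ be the space of functions in $H^1(\Omega)$ with zero boundary mean, normed by $\|\nabla v\|_{L^2}$. Given a current $f\in L^\infty(\partial\Omega)$ of zero mean, the forward map sends $D$ to the solution $u_D\in V$ of

$$
\mathcal A_D(u_D,v):=\int_\Omega\lambda_D\nabla u_D\cdot\nabla v=\int_{\partial\Omega}fv\qquad\text{for all }v\in H^1(\Omega).
$$

For a design $\{D_1,\dots,D_n\}\subset\Theta$, the surrogate of [1] is $\hat u_D=\sum_{i\in\mathcal I_D}\alpha_iu_{D_i}$. The set $\mathcal I_D$ indexes the $k$ nearest design elements, with ties broken by index. The coefficients sum to one and are proportional to $1/(G(D,D_i)F(u_{D_i}))$. On the design, $\hat u_{D_i}=u_{D_i}$.

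We write $B_r(x)$ for open balls, $B_r=B_r(0)$, and

$$
[X]_{p,B}=\Big(\frac1{|B|}\int_B|X|^p\Big)^{1/p}.
$$

Gradients are extended by zero outside their domain. Cones have their vertex at the origin, and the empty set counts as a cone.

## 3 Main results

### 3.1 The critical exponent

For a positive weight $m$ on an interval, let $\Lambda(m)$ be the first positive Neumann eigenvalue, that is, the infimum of $\int m\phi'^2/\int m\phi^2$ subject to $\int m\phi=0$. The weight

$$
m_{j,a}(t)=(1+\rho\chi_{(0,a)}(t))\sin^{j-2}t,\qquad 0<t<\pi,
$$

describes axisymmetric solutions near a circular cone of half-angle $a$ in $\mathbb R^j$.

Since $m_{j,a}$ is comparable to $\sin^{j-2}t$, the spectrum is discrete, $\Lambda(m_{j,a})$ is continuous in $a$, and $\Lambda(m_{j,a})\ge(j-1)/(1+\rho)$. For small $a>0$ we have $\Lambda(m_{j,a})<j-1$, because

$$
\int m_{j,a}\sin^2t-(j-1)\min_c\int m_{j,a}(\cos t-c)^2=-\rho\sin^{j-1}a\cos a+O(a^{2j-2}).
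$$

This justifies the following definition.

**Definition 1.** For $j\ge2$, let $\Lambda_j=\min_{0\le a\le\pi}\Lambda(m_{j,a})$, and let $\beta_j\in(0,1)$ solve $\beta_j(\beta_j+j-2)=\Lambda_j$. Set

$$
p_j=\frac{j}{1-\beta_j}>j,\qquad p_*=\min_{2\le j\le d}p_j.
$$

To compare dimensions we use a Riccati equation. Fix $p>j$ and put

$$
\beta=1-\frac jp,\qquad\Lambda=\beta(\beta+j-2),\qquad\Gamma_j=1-\frac{\Lambda}{j-1}=\frac{j^2}{j-1}\cdot\frac{p-1}{p^2}\in(0,1).
$$

Let $P$ be the regular solution of $P''+(j-2)\cot t\,P'+\Lambda P=0$ with $P(0)=1$ and $P'(0)=0$. Then $R=-P'/\sin t$ satisfies

$$
(\sin^jt\,R')'=(j-1)\Gamma_j\sin^jt\,R,\qquad R(0)>0.
$$

Hence $R,R'>0$ and $P'<0$ on $(0,\pi)$. Regard $\xi_j=R'/((j-1)R)>0$ as a function of $b=-\cot t\in\mathbb R$. It satisfies

$$
(1+b^2)\xi_j'=\Gamma_j+jb\,\xi_j-(j-1)\xi_j^2,\qquad \xi_j=\frac{\Gamma_j}{j+1}\,t+O(t^3)\ \text{ as }t\to0, \tag{3}
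$$

and $-\Lambda P/P'=(j-1)(\xi_j-b)$.

An eigenfunction of $m_{j,a}$ with eigenvalue $\Lambda$ is a multiple of $P(t)$ on $(0,a)$ and a multiple of $P(\pi-t)$ on $(a,\pi)$. Matching values and fluxes at $a$ shows that $\Lambda$ is an eigenvalue if and only if

$$
\xi_j(-b)+(1+\rho)\,\xi_j(b)=\rho b,\qquad b=\cot a. \tag{4}
$$

**Lemma 1.**

(a) *Every minimizing angle in Definition 1 lies in $(0,\pi/2)$, and its eigenfunction can be chosen with $\phi'<0$.*

(b) $p_2=2\pi/\arcsin\frac{\rho}{2+\rho}$.

(c) *$p_3\to3$ as $\rho\to\infty$, and $p_3\sim9\sqrt3/\rho$ as $\rho\to0$.*

*Proof.* (a) The angles $0$ and $\pi$ give the eigenvalue $j-1$, so they do not minimize. Equation (4) forces $\cot a>0$. The derivative $\phi'$ has one sign because $P'\neq0$ and the flux is continuous.

(b) Here $P=\cos\beta t$, and the matching condition is

$$
\sin\beta\pi=\tfrac{\rho}{2+\rho}\sin\beta(\pi-2a).
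$$

There is no solution with $0<\beta\le1/2$, since then $|\sin\beta(\pi-2a)|\le\sin\beta\pi$. For $1/2<\beta<1$, a solution $a$ exists exactly when $\sin\beta\pi\le\rho/(2+\rho)$. Thus $\beta_2=1-\pi^{-1}\arcsin\frac\rho{2+\rho}$.

(c) Points of $S^2$ have zero capacity. So there are functions $\phi$, equal to $1$ on some $(0,a)$ and to $0$ on $(\pi/2,\pi)$, with $\int\phi'^2\sin t$ arbitrarily small. As $\rho\to\infty$,

$$
\min_c\int m_{3,a}(\phi-c)^2\to\int(\phi-1)^2\sin t\ge1.
$$

Hence $\Lambda_3\to0$. As $\rho\to0$, perturbation of the simple eigenvalue $2$, whose eigenfunction is $\cos t$, gives

$$
\Lambda(m_{3,a})=2-\tfrac32\rho\sin^2a\cos a+O(\rho^2)
$$

uniformly in $a$. Therefore $1-\beta_3=\rho/(3\sqrt3)+O(\rho^2)$. ∎

Since $p_2>4$, and $p_2\sim4\pi/\rho$ as $\rho\to0$, the wedge is worse at low contrast and the cone is worse at high contrast. The next result shows that higher dimensions contribute nothing further. It completes the proof that Definition 1 agrees with (2).

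**Proposition 2.** *For every $j\ge4$ we have $p_j\ge p_3$.*

*Proof.* Take $p=p_j$ in (3), both in dimension $j$ and in dimension $3$. Write $\xi=\xi_3$, $\Gamma=\Gamma_3$, and

$$
N=\xi(\xi-b),\qquad E=\xi-b\xi',\qquad Y=bE.
$$

Equation (3) reads $\xi'+2N-Y=\Gamma$. Direct calculation from it gives

$$
(1+b^2)\,\xi N'=N(\Gamma-4N)-(1-\Gamma)\xi^2,\qquad (1+b^2)\xi''=E-2N', \tag{5}
$$

and, with $y=b^2$,

$$
(1+y)Y=b\xi-\Gamma y+2yN,\qquad b(1+y)Y'=(1+2y-4b\xi)Y+4yN. \tag{6}
$$

*Step 1: $\xi'>0$, $N<\Gamma/4$ and $N'<0$.* We have $\xi'>0$ near $-\infty$, and at a zero of $\xi'$ equation (3) gives $(1+b^2)\xi''=3\xi>0$. Hence $\xi'>0$ everywhere.

Next, $N(-\infty)=\Gamma/4$, and by (5) we have $N'<0$ wherever $N\ge\Gamma/4$. Hence $N<\Gamma/4$. Differentiating (5) shows that every critical point of $N$ is a strict local maximum. Such a point would be preceded by a local minimum, so there is none, and $N'<0$.

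*Step 2: $Y<\Gamma/2$.* For $b\le0$ we have $Y\le0$. For $b>0$, (5) and Step 1 show that $\sqrt{1+b^2}\,E$ decreases, so

$$
Y\le\xi(0)\sqrt{y/(1+y)}.
$$

Now $\xi(0)^2=N(0)<\Gamma/4$. Also $\frac d{dt}(\xi\sin^3t)\le\Gamma\sin^3t$ by (3), which gives $\xi(0)\le2\Gamma/3$.

Suppose that $b>0$ is the first point where $Y=\Gamma/2$. These bounds give $y/(1+y)\ge\max\{\Gamma,9/16\}$, so

$$
y>1,\qquad(1-\Gamma)y\ge\Gamma.
$$

If $\xi\le b$, the second identity in (6) yields

$$
b(1+y)Y'=(1-2y)Y+4b(\xi-b)\,y\,\xi'<0.
$$

If $\xi>b$, we eliminate $N$ between the two identities and get

$$
b(1+y)Y'=\tfrac32\Gamma+4\Gamma y-2(1+\Gamma)b\xi<\tfrac32\Gamma-2(1-\Gamma)y<0.
$$

In both cases $Y'(b)<0$, which contradicts the choice of $b$.

*Step 3: comparison.* Let $s^2=(j-1)/2$ and $\tilde\xi(b)=s\,\xi_j(b/s)$. By (3), $\tilde\xi$ solves $\mathcal T\tilde\xi=\Gamma_j$, where

$$
\mathcal Tz=(1+b^2/s^2)z'+2z(z-b)-bz/s^2.
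$$

By Step 2,

$$
\mathcal T\xi=\Gamma+\frac{j-3}{j-1}\,Y<\Gamma+\frac{j-3}{j-1}\cdot\frac{2j-3}{9}\,\Gamma=\Gamma_j.
$$

As $b\to-\infty$, the ratio $\tilde\xi/\xi$ tends to $4j^2/(9(j+1))>1$. Hence $\xi<\tilde\xi$ on $\mathbb R$.

Let $a$ be a minimizing angle in dimension $j$. By (4), the function $\xi(-b)+(1+\rho)\xi(b)-\rho b$ is negative at $b=s\cot a$. It is positive at $b=0$, so it has a zero. By (4) in dimension $3$, this gives $\beta_3\le1-3/p$, that is, $p_3\le p$. ∎

### 3.2 Circular cones are extremal

We use the following case of the localization theorem [20, Theorem 1.2].

> Let $j\ge3$, and let $h$ be integrable on $S^{j-1}$ with $\int h=0$. Then surface measure is a mixture of measures for almost all of which $h$ has integral zero. Each of these is either a point mass, or has a smooth positive density $w$ on an open minimizing geodesic, where $T=-w'/w$ satisfies $T'\ge(j-2)+T^2/(j-2)$.

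**Proposition 3.** *Let $D\subset U$ be open convex cones in $\mathbb R^j$, $j\ge2$, with $U\ne\emptyset$, and let $\Sigma=U\cap S^{j-1}$. If $\psi\in H^1(\Sigma)$ and $\int_\Sigma\lambda_D\psi=0$, then*

$$
\int_\Sigma\lambda_D|\nabla\psi|^2\ge\Lambda_j\int_\Sigma\lambda_D\psi^2.
$$

*Proof.* By density we may take $\psi$ smooth on the sphere. For $j\ge3$, apply localization to $h=\chi_\Sigma\lambda_D\psi$. Point masses contribute nothing to the right-hand side. For $j=2$, the intermediate value theorem splits the circle into two half circles on which $h$ has integral zero, and we take $w=1$.

An open minimizing geodesic meets a convex cone in an interval. By exhaustion, it therefore suffices to prove $\Lambda(m)\ge\Lambda_j$ for $m=(1+\rho\chi_J)w$ on a compact interval $I$ of the geodesic, where $J\subset I$ is an interval. We use a comparison of weights of the kind found in [22, 23].

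Let $\phi$ be the eigenfunction for $\Lambda(m)$. It is monotone and has a single zero $t_0$. For $j\ge3$, let $\tilde w(t)=\sin^{j-2}(t-t_1)$ on $\tilde I=(t_1,t_1+\pi)$, with $t_1$ chosen so that $\tilde w'/\tilde w=w'/w$ at $t_0$. The inequality for $T$ says that $\arctan(T/(j-2))$ has derivative at least one, and equality holds for $\tilde w$. Hence $I\subset\tilde I$, and $\tilde w/w$ is nondecreasing as $t$ moves away from $t_0$ in either direction. For $j=2$, take $\tilde w=1$ on any interval $\tilde I\supset I$ of length $\pi$.

If $J$ is empty or $t_0\in\overline J$, let $\tilde J=\emptyset$. Otherwise, let $\tilde J$ be $J$ prolonged, away from $t_0$, up to the end of $\tilde I$. Put $\tilde m=(1+\rho\chi_{\tilde J})\tilde w$. Up to translation and reflection, $\tilde m$ is one of the weights $m_{j,a}$. Because $\rho>0$, the ratio $g=\tilde m/m$ is again nondecreasing away from $t_0$ on each side.

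The function $m\phi\phi'$ has the sign of $t-t_0$, and it vanishes at $t_0$ and at the ends of $I$. On each of the two parts $I_\pm$ of $I\setminus\{t_0\}$,

$$
\int_{I_\pm}\tilde m\,(\phi'^2-\Lambda(m)\phi^2)=\int_{I_\pm}g\,(m\phi\phi')'=-\int_{I_\pm}m\phi\phi'\,dg\le0.
$$

Extend $\phi$ to $\tilde I$ by constants. Its positive and negative parts then have $\tilde m$-Rayleigh quotient at most $\Lambda(m)$. A nontrivial combination of them has zero $\tilde m$-mean. Thus $\Lambda_j\le\Lambda(\tilde m)\le\Lambda(m)$. ∎

### 3.3 Energy decay

If $K$ is convex and $x\in\overline K$, the density $|K\cap B_r(x)|/|B_r|$ is nonincreasing in $r$. So there is $c_0>0$ such that $U=\Omega$ satisfies

$$
|U\cap B_r(x)|\ge c_0|B_r|\qquad\text{for all }x\in\overline U,\ 0<r\le1. \tag{7}
$$

**Definition 2.** For $1\le j\le d$, let $\mathcal C_j$ be the set of pairs $(U,D)$ of open convex sets $D\subset U\subset\mathbb R^d$ such that $U$ is nonempty and satisfies (7), and both sets are invariant under translations by a common subspace of dimension $d-j$. The set $D$ may be empty. A *solution in a ball $B$* is a function $u\in H^1(U\cap B)$ with

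$$
\int_U\lambda_D\nabla u\cdot\nabla\varphi=0\qquad\text{for all }\varphi\in C_c^\infty(B).
$$

This includes the homogeneous Neumann condition on $\partial U$. The class $\mathcal C_j$ is invariant under rigid motions and under dilations by factors at least one. In Lemmas 4–6 and Proposition 7, constants depend only on $d,\rho,c_0$ and the exponents.

**Lemma 4.** *Let $(U_n,D_n)\in\mathcal C_j$ with $U_n\cap B_{1/2}\ne\emptyset$, and let $u_n$ be solutions in $B_1$ with $[\nabla u_n]_{2,B_1}\le1$. Along a subsequence, the sets converge locally in measure to a pair $(U,D)\in\mathcal C_j$, and $\nabla u_n\to\nabla u$ in $L^2_{\rm loc}(B_1)$. Here $u$ is a solution for $(U,D)$ in $B_1$, with $[\nabla u]_{2,B_1}\le1$.*

*Proof.* By Blaschke's selection theorem, we may assume that the closures and the invariance subspaces converge in the Kuratowski sense. Let $U$ and $D$ be the interiors of the limit sets. The characteristic functions converge almost everywhere, and (7) passes to the limit.

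The convex sets $U_n\cap B_1$ have volume at least $c_0|B_{1/2}|$. They therefore satisfy a uniform Sobolev–Poincaré inequality [24, Lemmas 7.12 and 7.16]. After subtracting means and extending by zero, the $u_n$ are bounded in $L^s(B_1)$ for some $s>2$.

Compact subsets of $U$ eventually lie in $U_n$. By Rellich's theorem, a subsequence satisfies $u_n\to u$ strongly and $\nabla u_n\rightharpoonup\nabla u$ weakly in $L^2(B_1)$, and $u$ is a solution. For $0\le\eta\in C_c^\infty(B_1)$, testing with $\eta u_n$ and $\eta u$ gives

$$
\int\eta\lambda_{D_n}|\nabla u_n|^2=-\int\lambda_{D_n}u_n\nabla u_n\cdot\nabla\eta\ \longrightarrow\ -\int\lambda_Du\nabla u\cdot\nabla\eta=\int\eta\lambda_D|\nabla u|^2.
$$

Hence the gradients converge strongly on compact subsets of $B_1$. ∎

**Lemma 5.** *Let $j\ge2$, and let $(U,D)\in\mathcal C_j$ be a pair of cones. Every solution in $B_1$ satisfies*

$$
[\nabla u]_{2,B_r}\le\sqrt{1+\rho}\;r^{\beta_j-1}[\nabla u]_{2,B_1},\qquad0<r<1.
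$$

*Proof.* Expand $u$ in the Neumann eigenfunctions of $U\cap S^{d-1}$ with weight $\lambda_D$. Since the energy is finite, $u$ is a constant plus a sum of homogeneous solutions of positive degree. These are orthogonal for the weighted energy in every $B_r$. It suffices to show that a nonzero homogeneous solution $v$ of degree $\tau\in(0,1)$ has $\tau\ge\beta_j$.

Let $e$ be an invariant direction. Caccioppoli's inequality for difference quotients shows that $\partial_ev$ is a solution of locally finite energy. It is homogeneous of negative degree, so it vanishes by the same expansion. Thus $v$ is a homogeneous solution for a pair of cones in $\mathbb R^j$. Proposition 3 gives $\tau(\tau+j-2)\ge\Lambda_j$. ∎

**Lemma 6.** *Let $j\ge2$ and $0<\beta<\beta_j$. If $(U,D)\in\mathcal C_j$, $x\in\overline U$, and $u$ is a solution in $B_R(x)$, then*

$$
[\nabla u]_{2,B_r(x)}\le C\,(r/R)^{\beta-1}[\nabla u]_{2,B_R(x)},\qquad0<r\le R\le1.
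$$

*Proof.* We may take $x=0$ and $R=1$. Fix $\theta\in(0,1/2)$ with $\sqrt{1+\rho}\,\theta^{\beta_j}<\theta^\beta$.

For a nonempty convex set $K$, let $x_K$ be the point of $\overline K$ nearest to $0$, and let $\vartheta_K(s)=|K\cap B_s(x_K)|/|B_s|$. Given $L>1$, call a scale $r$ *good* for $K$ if either $K\cap B_{Lr}=\emptyset$, or

$$
|x_K|\le r/L\quad\text{and}\quad\vartheta_K(r/L)-\vartheta_K(Lr)\le1/L.
$$

Only boundedly many scales $\theta^i$ lie between $|x_K|/L$ and $L|x_K|$. Also $\vartheta_K$ is monotone with values in $[0,1]$. Hence all but $C(L,\theta)$ of the scales $\theta^i$ are good for both $U$ and $D$.

We claim that, for $L$ large, every such scale satisfies

$$
[\nabla u]_{2,B_{\theta r}}\le\theta^{\beta-1}[\nabla u]_{2,B_r}.
$$

Otherwise, take counterexamples with $L\to\infty$, rescale to $r=1$, normalize $[\nabla u]_{2,B_1}=1$, and apply Lemma 4. Each limit set is either empty, or has $0$ in its closure and constant density about $0$. A convex set with the latter property is a cone. The limit solution satisfies $[\nabla u]_{2,B_\theta}\ge\theta^{\beta-1}$, contrary to Lemma 5.

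At each remaining scale, the average grows by at most the factor $\theta^{-d/2}$. Iteration finishes the proof. ∎

### 3.4 Uniform gradient estimates

We use the following case of Shen's real-variable theorem [25, Theorem 4.2.3], which develops an argument of Caffarelli and Peral [26].

> Let $2<p<q$ and $M\ge1$. There is $\eta_0=\eta_0(d,p,q,M)>0$ with the following property. Let $B_0$ be a ball, $X\in L^2(4B_0)$ and $g\in L^p(4B_0)$. Suppose that for each ball $B$ with $4B\subset4B_0$ there is a field $W_B$ with
> $$[W_B]_{q,2B}\le M\big([X]_{2,4B}+[g]_{2,4B}\big),\qquad[X-W_B]_{2,2B}\le\eta_0[X]_{2,4B}+M[g]_{2,4B}.$$
> Then $[X]_{p,B_0}\le C\big([X]_{2,4B_0}+[g]_{p,4B_0}\big)$, where $C=C(d,p,q,M)$.

**Proposition 7.** *Let $1\le j\le d$ and $2<p<\min_{2\le i\le j}p_i$, where the minimum is $\infty$ for $j=1$. If $(U,D)\in\mathcal C_j$ and $u$ is a solution in $B_r(x)$ with $r\le1$, then*

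$$
[\nabla u]_{p,B_{r/2}(x)}\le C\,[\nabla u]_{2,B_r(x)}.
$$

*Proof.* We argue by induction on $j$. For $j=1$ the coefficient depends on one variable. By (7), a ball of small fixed radius meets at most one face of $U$, and we reflect evenly across that face. The claim then follows from the interior Lipschitz estimate for laminates [27], whose constant depends only on the dimension and the ellipticity.

Let $j\ge2$. Choose $q$ with $p<q<\min_{2\le i\le j}p_i$, and let $M\ge1$ be the constant for $\mathcal C_{j-1}$ and the exponent $q$. Let $\eta_0$ be as in Shen's theorem. Write $x=(x',x'')\in\mathbb R^j\times\mathbb R^{d-j}$, $U=U'\times\mathbb R^{d-j}$ and $D=D'\times\mathbb R^{d-j}$. Balls in $\mathbb R^j$ are denoted by $B'$.

For a convex set $K\subset\mathbb R^j$, let $\omega_K(A)$ be the normalized measure of the set of unit vectors $\nu$ for which $y\mapsto\nu\cdot y$ attains its maximum over $\overline K$ at a point of $A$. This is the Gauss curvature measure of $K$. Almost every $\nu$ has at most one maximizer, so $\omega_K$ is a measure of mass at most one. Put $\omega=\omega_{U'}+\omega_{D'}$.

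*Step 1: approximation where the curvature is small.* We claim that there is $L\ge1$ with the following property. If $u$ is a solution in $B_r(x)$, $r\le1$, and $\omega(B'_{Lr}(x'))\le1/L$, then some field $W$ satisfies

$$
[W]_{q,B_{r/2}(x)}\le M[\nabla u]_{2,B_r(x)},\qquad[\nabla u-W]_{2,B_{r/2}(x)}\le\eta_0[\nabla u]_{2,B_r(x)}.
$$

If not, take counterexamples with $L=n$, normalized so that $B_r(x)=B_1$ and $[\nabla u_n]_{2,B_1}=1$. The sets $U_n$ meet $B_{1/2}$, since otherwise $W=0$ works. Apply Lemma 4, and let $K=\lim K_n$ be a nonempty limit of $U_n'$ or $D_n'$.

Suppose that $K$ contains no line, and fix $y_0\in K$. Then, for some unit vector $\nu_0$, the function $\nu_0\cdot y$ has compact superlevel sets in $\overline K$. Choose $A>|y_0|$ so that $\nu_0\cdot(y-y_0)\le-3$ on $\overline K\cap\partial B'_A$. For large $n$ and $|\nu-\nu_0|<1/A$, we have $y_0\in K_n$ and $\nu\cdot(y-y_0)<0$ on $\overline{K_n}\cap\partial B'_A$. By convexity, $\nu\cdot y$ attains its maximum over $\overline{K_n}$ in $B'_A$. Thus $\omega_{K_n}(B'_A)$ is bounded away from zero, which is a contradiction.

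So each nonempty limit set contains a line. A line in the limit inclusion also lies in the limit domain, and an open convex set is invariant along every line it contains. Hence the limit pair belongs to $\mathcal C_{j-1}$. By the induction hypothesis, the limit gradient serves as $W$ for large $n$. This proves the claim.

Apply Shen's theorem with $g=0$ and $4B_0=B_r(x)$. For solutions in $B_r(x)$ we obtain

$$
\omega(B'_{2Lr}(x'))\le1/L\quad\Longrightarrow\quad[\nabla u]_{p,B_{r/4}(x)}\le C[\nabla u]_{2,B_r(x)}. \tag{8}
$$

*Step 2: summation over scales.* By rescaling, let $u$ be a solution in $B_1$ with $[\nabla u]_{2,B_1}=1$. For $i\ge1$, let $S_i$ be the set of points $x\in U\cap B_{1/2}$ for which $2^{-i}$ is the largest dyadic $r\le1/2$ satisfying the hypothesis of (8).

At most $2L$ disjoint balls can each have $\omega$-measure greater than $1/L$. So the points $x'$ at which the hypothesis fails at scale $r$ lie in at most $2L$ balls of radius $4Lr$. It follows that the sets $S_i$ cover almost all of $U\cap B_{1/2}$. It also follows that $S_i$ is covered by $C2^{i(d-j)}$ balls of radius $2^{-i}/4$ centered in $S_i$.

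Since $p<p_j$, we can choose $0<\beta<\beta_j$ with $p(1-\beta)<j$. By (8) and Lemma 6, each of these balls contributes at most $C2^{-id}2^{ip(1-\beta)}$ to $\int|\nabla u|^p$. Therefore

$$
\int_{B_{1/2}}|\nabla u|^p\le C\sum_{i\ge1}2^{-i(j-p(1-\beta))}\le C.\qquad∎
$$

**Theorem 8.** *Let $2\le p<p_*$. There is $C=C(\Omega,\rho,p)$ such that, for every $D\in\Theta$ and $g\in L^p(\Omega;\mathbb R^d)$, the solution $u\in V$ of $\mathcal A_D(u,v)=\int_\Omega g\cdot\nabla v$, $v\in V$, satisfies*

$$
\|\nabla u\|_{L^p(\Omega)}\le C\|g\|_{L^p(\Omega)}.
$$

*Consequently,*

$$
\sup_{D\in\Theta}\|\nabla u_D\|_{L^p(\Omega)}\le C\|f\|_{L^\infty(\partial\Omega)}.
$$

*Proof.* The case $p=2$ is the energy estimate. Let $2<p<q<p_*$, and extend $g$ by zero. For a ball $B$ of radius at most $1/4$, let $w$ solve the problem with datum $g\chi_{4B}$. Then $\|\nabla w\|_{L^2}\le\|g\|_{L^2(4B)}$, and $u-w$ is a solution in $4B$ for the pair $(\Omega,D)\in\mathcal C_d$.

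By Proposition 7 with the exponent $q$, the fields $X=\nabla u$ and $W_B=\nabla(u-w)$ satisfy the hypotheses of Shen's theorem. Covering $\Omega$ by balls $B_0$ of radius $1/4$ gives the first estimate.

The trace and Poincaré inequalities give $|\int_{\partial\Omega}fv|\le C\|f\|_{L^\infty}\|\nabla v\|_{L^1}$. By the Hahn–Banach theorem, this functional is represented by a field $g$ with $\|g\|_{L^\infty}\le C\|f\|_{L^\infty}$. The second estimate follows. ∎

### 3.5 Sharpness

The exponent cannot be improved by any choice of the current.

**Theorem 9.** *For every $f\neq0$ there is $D\in\Theta$, with $\overline D\subset\Omega$, such that:*

(a) $\nabla u_D\notin L^{p_*}(\Omega)$;

(b) *for every $\gamma>\frac12-\frac1{p_*}$, the quotient $\|u_D-u_{D'}\|_V/|D\triangle D'|^\gamma$ is unbounded on $D'\in\Theta\setminus\{D\}$.*

*Proof.* Choose $j\le d$ with $p_j=p_*$. Write $\beta=\beta_j$, and take $a$ and $\phi$ from Lemma 1(a). In $\mathbb R^j$, let $r=|y|$ and let $t$ be the angle with $e_1$. The set $K=\{0<r<1,\ t<a\}$ is convex because $a<\pi/2$. For a function $w$ on $B_1'$, put

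$$
A_w(r)=\int_{S^{j-1}}(\lambda_Kw)(r\theta)\,\phi\,d\theta,\qquad c_w(r)=r^{1-\beta}A_w'(r)+(\beta+j-2)r^{-\beta}A_w(r).
$$

Adding a constant to $w$ does not change these functions. So Poincaré's inequality on the sphere gives

$$
|c_w(r)|\le Cr^{1-\beta}\|(\nabla w)(r\,\cdot)\|_{L^2(S^{j-1})}. \tag{9}
$$

If $\operatorname{div}(\lambda_K\nabla w)=\lambda_Kh$, then $A_w''+(j-1)A_w'/r-\Lambda_jA_w/r^2=A_h$. Equivalently,

$$
c_w'=r^{1-\beta}A_h. \tag{10}
$$

*Step 1: a uniform field excites the singular mode.* By the Lax–Milgram theorem, there is a solution of $\operatorname{div}(\lambda_K\nabla\Phi)=0$ in $\mathbb R^j$ with $\nabla\Phi-e_1\in L^2$, unique up to a constant. It is axisymmetric. It is harmonic outside $\overline K$, so $\nabla\Phi\to e_1$ at infinity. Finite energy gives $A_\Phi=c_1r^\beta$ for $r<1$. We show that $c_1>0$.

In the meridian half-plane, let $\varrho=r\sin t$ and consider the stream function

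$$
\Psi(r,t)=r^{j-1}\int_0^t\lambda_K\,\partial_r\Phi\,\sin^{j-2}\tau\,d\tau.
$$

The equation says that $\nabla\Psi$ is $\lambda_K\varrho^{j-2}\nabla\Phi$ rotated by a right angle, and that $\Psi$ vanishes at $t=\pi$ as well as at $t=0$. For large $r$ we have $\partial_r\Phi=\cos t+o(1)$. Integrating from the nearer pole shows that $\Psi\ge0$ there. Hence the negative part $\Psi_-$ lies in $H^1_0$ of a half-disk.

The Jacobian of the pair $(\Phi,\Psi_-)$ has integral zero over this half-disk. Indeed, this holds with smooth functions in place of $\Phi$, and we can approximate $\Phi$ in $H^1$ with the weight $\varrho^{j-2}$, since $\varrho^{2-j}|\nabla\Psi_-|^2$ is integrable. Up to sign, the integral equals $\int\lambda_K^{-1}\varrho^{2-j}|\nabla\Psi_-|^2$. Thus $\Psi\ge0$ everywhere.

Integration by parts shows that $A_\Phi'(r)$ is a positive multiple of $-r^{1-j}\int_0^\pi\Psi\phi'\,dt$, and $\phi'<0$. So $c_1\ge0$. If $c_1=0$, then $\Psi=0$ for $r<1$, and $\Phi$ is constant in $B_1'$. By analyticity it is then constant outside $\overline K$, which is impossible. Therefore $c_\Phi=(2\beta+j-2)c_1$ is a positive constant.

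*Step 2: a small copy inside $\Omega$.* Let $u_0$ be the solution without an inclusion. It is harmonic and nonconstant. After a rigid motion and a rescaling of $f$, we may assume that $0\in\Omega$ and $\nabla u_0(0)=e_1$. For small $\varepsilon>0$, let

$$
\ell=\varepsilon^{-1/2},\qquad Q=(-\ell,\ell)^{d-j},\qquad D=\varepsilon\,(K\times Q),\qquad v(y)=\varepsilon^{-1}u_D(\varepsilon y).
$$

The energy estimate gives $\|\nabla(u_D-u_0)\|_{L^2}^2\le C|D|$. So $\nabla v(y)=\nabla u_0(\varepsilon y)+Z(y)$ with $\|Z\|_{L^2}^2\le C\ell^{d-j}$.

Take a smooth probability density $\eta$ supported in $Q/2$, with $\eta+\ell|\nabla\eta|\le C\ell^{j-d}$, and set

$$
\bar v(y')=\int v\,\eta\,dy'',\qquad h(y')=\int\nabla_{y''}v\cdot\nabla\eta\,dy''.
$$

If $j=d$, take $\bar v=v$ and $h=0$. In either case $\operatorname{div}(\lambda_K\nabla\bar v)=\lambda_Kh$ in $B'_\ell$.

The components of $\nabla_{y''}v$ solve the homogeneous equation in $B'_{2\ell}\times Q$. By local boundedness [24, Theorem 8.17],

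$$
|\nabla_{y''}v(y)|\le C\big(1+\|Z\|_{L^2(B_1(y))}\big)\qquad\text{on }B'_\ell\times Q/2.
$$

Integrating in $y''$ and using the Cauchy–Schwarz inequality gives $|h|\le C/\ell$ on $B'_\ell$.

The $\eta$-average of $Z$ is bounded in $L^2(B'_\ell)$, and $\nabla u_0(\varepsilon y)\to e_1$ uniformly on $B'_\ell\times Q$. By the uniqueness of $\Phi$, we get $\nabla\bar v\rightharpoonup\nabla\Phi$ in $L^2_{\rm loc}$ as $\varepsilon\to0$. In particular, the mean of $c_{\bar v}$ over $(1/2,1)$ tends to $c_\Phi$. By (10), the oscillation of $c_{\bar v}$ on $(0,1)$ is at most $C/\ell$.

Fix $\varepsilon$ so small that $c_{\bar v}\ge c_\Phi/2$ on $(0,1)$. From now on, constants may depend on $\varepsilon$. By (9),

$$
\|(\nabla\bar v)(r\,\cdot)\|_{L^2(S^{j-1})}\ge c\,r^{\beta-1}\qquad\text{for almost every }r\in(0,1). \tag{11}
$$

Since $p_*(1-\beta)=j$, this gives $\nabla\bar v\notin L^{p_*}(B_1')$. Jensen's inequality proves (a).

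*Step 3: cutting off the tip.* Suppose that the quotient in (b) is bounded for some $\gamma>\frac12-\frac1{p_*}$. We may assume that $\gamma<1/2$. For small $s$, let

$$
E_s=K\cap\{y_1<s\},\qquad D_s=\varepsilon\big((K\cap\{y_1>s\})\times Q\big)\in\Theta.
$$

Then $|D\triangle D_s|=cs^j$. The rescaled solution $v_s$ for $D_s$ satisfies $\|\nabla(v_s-v)\|_{L^2}\le Cs^{j\gamma}$, and for every test function $\varphi$,

$$
\rho\int_{E_s\times Q}\nabla v\cdot\nabla\varphi=\int\lambda_{D_s}(\varepsilon y)\,\nabla(v_s-v)\cdot\nabla\varphi.
$$

The sets $E_s$ are dilates of one Lipschitz domain. So $\bar v$, minus its mean over $E_s$, extends from $E_s$ to a function $\psi\in H_0^1(B'_{Cs})$ with

$$
\|\nabla\psi\|_{L^2}+s^{-1}\|\psi\|_{L^2}\le C\|\nabla\bar v\|_{L^2(E_s)}.
$$

For $\varphi=\psi(y')\eta(y'')$, the left-hand side of the identity is $\rho\int_{E_s}(|\nabla\bar v|^2+h\psi)$. It follows that $\|\nabla\bar v\|_{L^2(E_s)}\le Cs^{j\gamma}$.

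Now $\Delta\bar v=-\rho\operatorname{div}(\chi_K\nabla\bar v)+\lambda_Kh$, and $K\cap B'_s\subset E_s$. Comparison with the harmonic replacement of $\bar v$ in $B'_s$ gives

$$
\int_{B'_r}|\nabla\bar v|^2\le C\Big(\frac rs\Big)^j\int_{B'_s}|\nabla\bar v|^2+Cs^{2j\gamma},\qquad r<s.
$$

Since $2j\gamma<j$, iteration with a small fixed ratio $r/s$ yields $\int_{B'_r}|\nabla\bar v|^2\le Cr^{2j\gamma}$. By (11), the same integral is at least $cr^{j+2\beta-2}=cr^{2j(1/2-1/p_*)}$. This is a contradiction as $r\to0$. ∎

### 3.6 Error estimates and consistency of the posterior distribution

**Corollary 10.** *Let $2\le s<p_*$ and $0<\gamma<\frac1s-\frac1{p_*}$. Then*

$$
\|\nabla(u_D-u_{D'})\|_{L^s(\Omega)}\le C\|f\|_{L^\infty}|D\triangle D'|^\gamma\qquad\text{for all }D,D'\in\Theta.
$$

*Proof.* The difference solves the problem of Theorem 8 with $g=(\lambda_{D'}-\lambda_D)\nabla u_{D'}$. Define $p<p_*$ by $1/p=1/s-\gamma$. Hölder's inequality gives $\|g\|_{L^s}\le\rho|D\triangle D'|^\gamma\|\nabla u_{D'}\|_{L^p}$. Apply both estimates of Theorem 8. ∎

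By Theorem 9(b), the threshold $\frac12-\frac1{p_*}$ for the norm of $V$ is exact. We next apply the argument of [1] to the whole of $\Theta$.

**Corollary 11.** *Let $f\ne0$ and fix $k$. For every $\delta\in(0,1)$ there is a design of $n$ elements, with $\log n\le C\delta^{-(d-1)/2}$, such that the following hold.*

(a) *For $0<\gamma<\frac12-\frac1{p_*}$, we have $\sup_{D\in\Theta}\|\hat u_D-u_D\|_V\le C\delta^\gamma$.*

(b) *Let $\mathcal H:V\to\mathbb R^m$ be a bounded linear observation operator, and fix the Gaussian noise level and the data. For the same $\gamma$ and every Borel prior on $\Theta$, the exact and surrogate posteriors differ by at most $C\delta^\gamma$ in total variation.*

(c) *If $d\le3$, then (b) also holds for point evaluations in $\overline\Omega$, with $0<\gamma<\frac1d-\frac1{p_*}$.*

*The constants do not depend on $\delta$ or on the prior.*

*Proof.* By Bronshtein's theorem [28], the convex subsets of a bounded set have a Hausdorff $\delta$-net with at most $\exp(C\delta^{-(d-1)/2})$ elements. By Steiner's formula, $|D\triangle D'|$ is at most a constant times the Hausdorff distance. Choose a $c\delta$-net in $\Theta$, and add $k-1$ slightly shrunken copies of each element. Then $|D\triangle D_i|\le\delta$ for all $D$ and all $i\in\mathcal I_D$. Since $\hat u_D$ is a convex combination, Corollary 10 gives (a).

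The exact and surrogate observations lie in a fixed bounded set. There, the Gaussian likelihood is Lipschitz and bounded below. So the two posterior densities with respect to the prior differ by at most $C\delta^\gamma$, which gives (b).

For (c), note that $p_*>d$ when $d\le3$. Use Corollary 10 with $s$ slightly larger than $d$, together with the embedding $W^{1,s}(\Omega)\subset C(\overline\Omega)$. ∎

## 4 Examples

### 4.1 A convex anomaly in a disk

In the plane, $p_*>4$ for every $\rho>0$, and $p_*\to4$ as $\rho\to\infty$. So the choice $F(u)=\|\nabla u\|_{L^4}$ of [1] is legitimate for all convex inclusions, and no larger exponent is legitimate at all contrasts. In particular, $C_F$ is finite for the disks considered there, which may approach the boundary.

At a fixed contrast one can do better. For $\rho=6$ the values are as follows.

| | $p$ | $\frac12-\frac1p$ |
|---|---|---|
| Interior threshold for measurable inclusions [5–7] | 3.22 | 0.189 |
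| Choice made in [1] | 4 | 0.250 |
| Threshold for convex inclusions | 7.41 | 0.365 |

By Corollary 11, a design with $\log n\le C\epsilon^{-1.37}$ gives accuracy $\epsilon$ in $V$ over all convex shapes. The exponent $p=4$ gives only $\log n\le C\epsilon^{-2}$.

### 4.2 A convex anomaly in higher dimensions

For $d\ge3$, the $L^4$ bound holds if and only if $p_3>4$, that is, $\Lambda_3>5/16$. Since $\Lambda_3\ge2/(1+\rho)$, this is true for $\rho\le5$. By Lemma 1(c), it is false for all large $\rho$.

On the other hand, $p_*>3$ always. The choice $F(u)=\|\nabla u\|_{L^3}$, $G=|D\triangle D'|^{1/6}$ is therefore valid in every dimension and at every contrast.

### 4.3 Two convex anomalies

The results concern a single convex inclusion. In the unit disk, let the inclusion consist of two opposite quarter disks. Kellogg's homogeneous solution [13] has bounded boundary current and degree

$$
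\tfrac4\pi\arctan\big((1+\rho)^{-1/2}\big)=2\beta_2-1.
$$

Its gradient belongs to $L^p$ only for $p<p_2/2$. For $\rho=6$ this number is about $3.70$, so a second convex anomaly already invalidates the $L^4$ hypothesis.

## 5 Discussion

For one conducting inclusion, convexity alone determines the admissible exponents in the continuity estimate of the surrogate model. No bound on curvature, thickness or distance to the boundary is needed. The threshold is explicit in the plane, and it is the same in all dimensions $d\ge3$.

The results have three limitations. First, Proposition 3 uses $\rho>0$, so inclusions less conducting than the background are not covered. Second, we do not decide whether Corollary 10 holds in $V$ at the endpoint $\gamma=\frac12-\frac1{p_*}$. That would follow from a uniform weak-$L^{p_*}$ bound. Third, the design size in Corollary 11 is only an upper bound. The sharpness in Theorem 9 concerns the distance $|D\triangle D'|$, and another choice of $G$ may lead to smaller designs.
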